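\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\ALG}{\mathtt{ALG}}
\newcommand{\TO}{\tilde{O}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\err}{\operatorname{err}}

\title{Near-Optimal Smoothed Regret for Semi-Bandit Learning\\ with General Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

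\begin{document}
\maketitle

\begin{abstract}
We study semi-bandit learning of adaptive stochastic problems, such as prophet inequality, Pandora's box and posted pricing, when the $n$ unknown distributions are arbitrary. The worst-case regret over $T$ periods grows as $\sqrt T$. We show that this rate does not survive a small random perturbation of the instance. If each distribution is reweighted by a random multiscale density with values in $1\pm2\epsilon$, where $\epsilon\le 1/(8n)$, then the expected regret drops to $\TO(\Lambda n/\epsilon+\Lambda n^3)$. Here $\Lambda$ bounds the variation of a policy in any one variable, and $\Lambda\le2$ for the problems above. The bound is polylogarithmic in $T$ and independent of the support size. It needs no monotonicity and no gap between policies. Its leading term is optimal in $\Lambda$, $n$ and $\epsilon$ up to logarithmic factors. More generally, we determine how the optimal regret depends on the amplitude of the perturbation at each scale, and one algorithm attains it without knowing these amplitudes. The main tools are a second-order stability lemma for distributions that may be mutually singular, and a bound on how much a policy can overfit sampling noise on a smoothed instance.
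\end{abstract}

\section{Introduction}
In an adaptive stochastic problem, a policy probes independent random variables one at a time and acts on what it sees. Agarwal, Ghuge, Nagarajan and Zhuo~\cite{AGNZ} gave a general method for learning such policies when the distributions are unknown and only the probed variables are observed. Zhuo and Nagarajan~\cite{ZN}, and also Hu and Ghuge~\cite{HG}, then proved a regret bound of $\TO(\sqrt{nT})$ for strongly monotone problems with general distributions. This is the best possible in the worst case, because multi-armed bandits are a special case.

The worst-case lower bound uses arms whose means are tuned to the horizon. For bandits, such instances are exceptional: if the means are drawn from a smooth prior, the regret is of order $\log^2T$~\cite{Lai,AKKCS}. It is much less clear what to expect in the setting of \cite{ZN}. There is a continuum of policies with no gap among them, and the unknown parameter is infinite-dimensional. Discretization does not settle the question. Rounding to $k$ values can cost $T/k$, so any bound that is polynomial in $k$ leaves the regret polynomial in $T$.

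We show that $\sqrt T$ regret is exceptional here as well. After a small random perturbation of \emph{arbitrary} distributions, a broad class of problems can be learned with regret polylogarithmic in $T$. The class includes all three applications that \cite{ZN} gives for general distributions. We also prove a lower bound that matches the leading term.

\subsection{Problem Definition}
\paragraph{Stochastic Optimization.} Each item $i\in[n]$ has an independent random value $X_i\sim D_i$ in a known closed subset of $\mathbb R$. We write $\bD=D_1\times\dots\times D_n$. A policy $\sigma$ probes items adaptively, each at most once. On realization $x$ it pays a cost $f_\sigma(x)\in[0,1]$ that is determined by the probed values. (Other ranges, and maximization, are handled by rescaling.) Let $\chi_{\sigma,i}(x)$ indicate that $\sigma$ probes $i$. For a product distribution $\bE$, let $f(\sigma|\bE)$ and $Q_i(\sigma|\bE)$ be the expectations of $f_\sigma$ and $\chi_{\sigma,i}$. We abbreviate $Q_i(\sigma)=Q_i(\sigma|\bD)$.

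A problem is a known set $\cC$ of policies, and $\OPT(\bD)=\min_{\sigma\in\cC}f(\sigma|\bD)$. As in \cite{ZN}, we assume that for each item some policy in $\cC$ always probes it. We also assume that minima are attained and that all maps are measurable. An \emph{exact algorithm with rebates} takes a finitely supported $\bE$ and $b\in\mathbb R^n_{\ge0}$, and returns a policy $\ALG(\bE,b)\in\cC$ that minimizes $f(\sigma|\bE)-\sum_ib_iQ_i(\sigma|\bE)$.

\paragraph{Online Semi-Bandit Learning.} The learner does not know $\bD$. In each of $T\ge2$ periods it runs a policy from $\cC$ on a new sample from $\bD$, and sees only the probed values. Let $r(\sigma)=f(\sigma|\bD)-\OPT(\bD)$. The regret is the expected sum of $r(\sigma)$ over the $T$ policies played.

\paragraph{Smoothed Instances.} A dyadic interval $I\subseteq[0,1)$ has \emph{level} $a\ge0$ if $|I|=2^{-a}$. Its Haar function $h_I$ is $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. Fix \emph{amplitudes} $\epsilon_0,\epsilon_1,\ldots\ge0$ with $\sum_a\epsilon_a\le\frac1{4n}$. An adversary chooses arbitrary \emph{base} distributions, with quantile functions $F_1^{-1},\dots,F_n^{-1}$. Then independent coefficients $\theta_{i,I}$ are drawn from the density $\pi(y)\propto e^{-1/(1-|y|)}$ on $(-1,1)$. The distribution $D_i$ is the law of $F_i^{-1}(U_i)$, where $U_i$ has density
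\begin{equation}\label{eq:smooth}
1+\sum_{a\ge0}\epsilon_a\sum_{I\text{ of level }a}\theta_{i,I}\,h_I .
\end{equation}
The support of each item is unchanged, and the probability of any set of its values changes by a factor within $1\pm\sum_a\epsilon_a$. The perturbation is drawn once, before the first period. The learner knows neither the base distributions nor the amplitudes. The \emph{smoothed regret} is the regret for $\bD$, averaged over the perturbation.

\subsection{Results and Techniques}
For a function $g$ of one real variable, let $\var(g)=\sup\sum_j|g(y_{j+1})-g(y_j)|$, where the supremum is over finite increasing sequences.

\begin{definition}[Regularity]
Let $\Lambda\ge1$. A problem is $\Lambda$-regular if, for every $\sigma\in\cC$, each of the functions $f_\sigma,\chi_{\sigma,1},\dots,\chi_{\sigma,n}$ has variation at most $\Lambda$ in any one coordinate when the others are fixed.
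\end{definition}

This is the bounded variation condition of \cite{HG}, imposed on the probing indicators as well as the cost. Prophet inequality, Pandora's box, fixed-order posted pricing and single-item auctions are $2$-regular, and have polynomial time exact algorithms with rebates (Appendix~\ref{app:apps}). Any problem whose items have $k$ possible values is $k$-regular. Our bounds involve the quantity
\[
\Gamma(T)=\max_{a\ge0}\ \min\Big\{\frac1{\epsilon_a},\ \sqrt{T/2^a}\Big\}.
\]
Throughout, $\TO$ hides powers of $\log T$. Our main result is the following.

\begin{theorem}\label{thm:main}
Every $\Lambda$-regular problem has a semi-bandit learning algorithm whose smoothed regret is $\TO\big(\Lambda n\,\Gamma(T)+\Lambda n^3\big)$, for all base distributions and all amplitudes. In each period the algorithm calls an exact algorithm with rebates at most once, and otherwise takes time polynomial in $n$ and $T$.

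In particular, if $\epsilon_a=\epsilon/(a+1)^2$ with $\epsilon\le\frac1{8n}$, the smoothed regret is $\TO(\Lambda n/\epsilon+\Lambda n^3)$.
\end{theorem}

The last statement holds because $\Gamma(T)=O(\log^2(T)/\epsilon)$ for these amplitudes. The leading term cannot be improved, even if all items are observed in every period.

\begin{theorem}\label{thm:lower}
For all $n\ge1$ and $\Lambda\ge2$ there is a $\Lambda$-regular problem with the following property. For any amplitudes, any learning algorithm and any level $a$ with $\Lambda n\le2^a\le T$, some base distributions force smoothed regret $\Omega\big(\Lambda n\min\{1/\epsilon_a,\sqrt{T/2^a}\}\big)$.
\end{theorem}

We note three consequences.
\begin{itemize}
\item For $\epsilon_a=\epsilon/(a+1)^2$ with $\epsilon\le\frac1{8n^2}$ and $T\ge2\Lambda n/\epsilon^2$, the optimal smoothed regret over $\Lambda$-regular problems is $\tilde\Theta(\Lambda n/\epsilon)$.
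\item For $\epsilon_a=\epsilon2^{-\beta a}$ with fixed $\beta>0$ and large $T$, it is $\tilde\Theta\big(\Lambda n\,(T^\beta/\epsilon)^{1/(2\beta+1)}\big)$. So every exponent between $0$ and $1/2$ occurs. If only finitely many levels are perturbed, the regret still grows as $\sqrt T$.
\item Given $T$ full samples, we can run the learner and output one of its policies at random. For the amplitudes $\epsilon/(a+1)^2$, this learns a single-item auction with expected revenue loss $\TO((n/\epsilon+n^3)/T)$. The worst-case loss is $\tilde\Theta(\sqrt{n/T})$~\cite{GHZ}.
\end{itemize}

\begin{remark}
Regularity and monotonicity are incomparable assumptions. Without any perturbation our algorithm has regret $\TO(\Lambda n\sqrt T+\Lambda n^3)$, which is weaker in $n$ than the bound of \cite{ZN}. We do not handle approximation algorithms, and we do not know if the term $\Lambda n^3$ is needed. The logarithmic factor in the general bound is $\log^{13}T$, which we have not tried to reduce.
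\end{remark}

The fast rate is easiest to see for one item. The optimal reward is a convex function of its distribution $D$, and regularity makes it Lipschitz in the Kolmogorov distance. An estimate from $N$ samples behaves like $D+V$, where the noise $V$ has size $N^{-1/2}$. When $D$ is itself random at every scale, the sum $D+V$ reveals little about $V$, and $\E[V\mid D+V]$ has size only about $1/(\epsilon N)$. By Jensen's inequality, this conditional mean is all that an optimizer can exploit.

Semi-bandit feedback causes two difficulties. The first is that errors in different items interact. The Hellinger stability lemma of \cite{ZN} bounds their total effect by roughly $\sqrt{\sum_iQ_i(\sigma)/N_i}$, where $N_i$ counts the samples of item $i$. We show that after subtracting the linear term, what remains is proportional to $\sum_iQ_i(\sigma)/N_i$, with no square root (Lemma~\ref{lem:stable}). Our lemma applies directly to empirical distributions, whose Hellinger distance from $\bD$ need not be small.

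The second difficulty is that the counts $N_i$ depend on the perturbation, so we cannot fix them and then average over it. We instead control all count vectors at once, using hypercontractivity and an item-by-item hybrid argument (Lemma~\ref{lem:overfit}). This step gives the linear dependence on $n$.

\subsection{Related Work}
Besides \cite{AGNZ,ZN,HG}, worst-case regret bounds are known for specific problems~\cite{LCWLR,Wang}. Harada, Kawase and Sumita~\cite{HKS} obtain them without monotonicity. All of these bounds grow as $\sqrt T$. Our notion of closeness resembles the interval confidence sets of \cite{HKS}, and Theorem~\ref{thm:lower} adapts their hard instance. Worst-case sample complexity for product distributions is studied in \cite{GHZ,GHTZ}.

Smoothed analysis is due to Spielman and Teng~\cite{ST}. Beier and V\"ocking~\cite{BV} showed that perturbed binary linear programs have a large gap between their two best solutions. The closest regret results that we know are the logarithmic Bayesian bounds of Lai~\cite{Lai} and Atsidakou et al.~\cite{AKKCS}. They concern finitely many actions, and average a gap-dependent bound over the prior. Random wavelet series like \eqref{eq:smooth} are standard nonparametric priors~\cite{GN}. In smoothed online learning~\cite{HRS} the inputs are randomized in every period, which is a different model.

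Several ingredients of our proofs come from elsewhere. These are exploration by resampling~\cite{KSVWLG}, the Gaussian potential for perturbed leaders~\cite{ALST}, Gaussian width as a measure of exploration~\cite{WKJ}, and induction over phases on estimated gaps~\cite{SX}. Lemma~\ref{lem:denoise} uses a two-point version of Tweedie's formula~\cite{Efron}.

\section{Preliminaries}
\paragraph{Quantile coordinates.} Composing with the monotone maps $F_i^{-1}$ preserves regularity. Our algorithm only sorts and reweights its samples, so it acts in the same way on the $X_i$ and on the hidden $U_i$. In proving Theorem~\ref{thm:main}, we therefore take $D_i$ to be the distribution \eqref{eq:smooth}. Its density is within $1\pm\frac1{4n}$.

\paragraph{Parameters.} Let $L=\lceil C_0\log T\rceil$ for a large absolute constant $C_0$. The letter $C$ denotes absolute constants that do not depend on $C_0$, so $L$ exceeds any of them. Set
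\[
\eta=\tfrac1{100},\qquad \kappa=n\Lambda L^3,\qquad A=\kappa L^2/\eta,\qquad N_0=\lceil n^2\Lambda L^8\rceil .
\]
We assume $T\ge nN_0$, as Theorem~\ref{thm:main} is trivial otherwise. An event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $T^Ce^{-L/2}$. All random variables that we average have second moment at most $T^C$. Such failures therefore change expectations by $O(T^{-10})$. We write $\lesssim$ for an inequality that holds up to an additive $O(T^{-10})$.

\paragraph{Variation.} For a signed measure $u$ of total mass zero, let $\|u\|=\sup_I|u(I)|$ over all intervals $I$. A function $g$ of bounded variation is a difference of two monotone functions, and their level sets are intervals. Integrating over these level sets gives
\begin{equation}\label{eq:var}
\Big|\int g\,du\Big|\le\var(g)\,\|u\| .
\end{equation}
Whether $\sigma$ probes $i$ does not depend on $x_i$, and if it does not probe $i$ then its execution ignores $x_i$. So the variation in $x_i$ of $f_\sigma$, and of each $\chi_{\sigma,l}$, is at most $\Lambda\chi_{\sigma,i}(x)$.

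The map $f(\sigma|\cdot)$ is linear in each marginal, and we extend it to signed marginals. Its derivative at $\bE$ in a direction $\bu=(u_1,\dots,u_n)$ is $\ell_\sigma(\bu|\bE)=\sum_if(\sigma|u_i,\bE_{-i})$. We write $\ell_\sigma(\bu)=\ell_\sigma(\bu|\bD)$. By \eqref{eq:var},
\begin{equation}\label{eq:lip}
|\ell_\sigma(\bu|\bE)|\le\Lambda\sum_iQ_i(\sigma|\bE)\,\|u_i\| .
\end{equation}
The quantities $f,Q_i,\ell,r$ extend linearly to mixtures of policies. We also note that a density $\sum_Ic_Ih_I$, summed over one level $a$, has norm at most $2^{-a}\max_I|c_I|$.

\begin{theorem}[Hypercontractivity; see \cite{OD}]\label{thm:hyper}
Let $\xi',\xi$ be uniform sign vectors whose coordinate pairs are independent and have correlation $\rho$. For any function $h$ and $p\ge1$, we have $\big\|\E[h(\xi')\mid\xi]\big\|_p\le\|h\|_{1+\rho^2(p-1)}$.
\end{theorem}

The next two facts are standard consequences of Jensen's inequality.

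\begin{lemma}\label{lem:convex}
Let $J$ be a convex function on a finite-dimensional space.
\begin{enumerate}
\item[(a)] If $Y,Y'$ are centered Gaussians with $\mathrm{Cov}(Y)\preceq\mathrm{Cov}(Y')$, then $Y'$ has the law of $Y$ plus an independent centered Gaussian. Hence $\E J(Y)\le\E J(Y')$.
\item[(b)] If the $Y_j$ are independent and bounded, and the $g_j$ are further independent standard Gaussians, then $\E J\big(\sum_j(Y_j-\E Y_j)\big)\le\E J\big(\sqrt{2\pi}\sum_jg_jY_j\big)$.
\end{enumerate}
\end{lemma}

\section{Stability Lemmas for Regular Problems}
\subsection{A Second-Order Stability Lemma}
We say that a distribution $E$ is \emph{$\lambda$-close} to $D_i$ if
\[
|E(I)-D_i(I)|\le\sqrt{\lambda|I|}+\lambda\qquad\text{for every interval }I.
\]
Let $P_au$ be the measure that spreads the mass $u(I)$ uniformly over $I$, for each $I$ of level $a$. The next lemma splits an error into pieces that trade pointwise size against norm.

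\begin{lemma}\label{lem:pieces}
Let $\lambda\in[1/T,1]$, and let $E,E'$ be $\lambda$-close to $D_i$. Put $u=E'-E$, $\bar E=(D_i+E+E')/3$, $a^*=\lceil\log_2(1/\lambda)\rceil$ and $\alpha_a=\sqrt{\lambda2^a}$. Then $u=\sum_{a=0}^{a^*}u^a$, where $u^{a^*}=u-P_{a^*}u$, each piece has total mass zero, and
\[
|u^a|\le C\alpha_a\bar E\quad\text{as measures},\qquad \|u^a\|\le C\lambda/\alpha_a .
\]
\end{lemma}
\begin{proof}
For $a<a^*$ let $u^a=P_{a+1}u-P_au$. The pieces sum to $u$ because $P_0u=0$. For $a\le a^*$ we have $\alpha_a\le\sqrt2$, so the density of $P_au$ is at most $2(\alpha_a+\alpha_a^2)\le5\alpha_a$ in absolute value. The first bound follows, since Lebesgue measure is at most $4\bar E$ and $\alpha_{a^*}\ge1$.

The piece $u^a$ has mass zero on every dyadic interval of level $a$. On any subinterval of such an interval, its mass is at most $C\alpha_a2^{-a}=C\lambda/\alpha_a$ in absolute value. For $a=a^*$ this uses closeness once more. The second bound follows.
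\end{proof}

\begin{lemma}\label{lem:stable}
Let $\lambda_i\in\{0\}\cup[1/T,1]$ satisfy $\kappa\sum_i\lambda_i\le1$. Let $\cN$ be the set of product distributions whose $i$th marginal is $\lambda_i$-close to $D_i$ for all $i$. Put $\err(\sigma)=\kappa\sum_i\lambda_iQ_i(\sigma)$. For all $\sigma\in\cC$ and $\bE,\bE'\in\cN$:
\begin{enumerate}
\item[(a)] $Q_i(\sigma|\bE')\le2Q_i(\sigma|\bE)+\err(\sigma)$ for every $i$;
\item[(b)] $\big|f(\sigma|\bE')-f(\sigma|\bE)-\ell_\sigma(\bE'-\bE\,|\,\bE)\big|\le\err(\sigma)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bar Q_i$ be the supremum of $Q_i(\sigma|\cdot)$ over $\cN$, and let $\bar S=\sum_i\lambda_i\bar Q_i$. Use Lemma~\ref{lem:pieces} to split each nonzero $u_i=E_i'-E_i$ into at most $L$ pieces. Note that $\bar E_i$ is also $\lambda_i$-close to $D_i$.

(a) Move from $\bE$ to $\bE'$ one item at a time. The step for item $l$ changes $Q_i$ by $\int g\,du_l$, where $g(y)$ is the probability of probing $i$ given $x_l=y$. We have $g\ge0$, $\var(g)\le\Lambda\bar Q_l$ and $\int g\,d\bar E_l\le\bar Q_i$. So a piece of $u_l$ with parameter $\alpha$ contributes at most
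\[
C\min\{\Lambda\bar Q_l\lambda_l/\alpha,\ \alpha\bar Q_i\}\le C\sqrt{\Lambda\lambda_l\bar Q_l\bar Q_i}.
\]
Summing over pieces and items, and using Cauchy--Schwarz,
\[
Q_i(\sigma|\bE')-Q_i(\sigma|\bE)\le CL\sqrt{n\Lambda\bar S\bar Q_i}\le\tfrac12\bar Q_i+\tfrac18\kappa\bar S .
\]
Taking the supremum over $\bE'$ gives $\bar Q_i\le2Q_i(\sigma|\bE)+\kappa\bar S/4$. Now set $\bE=\bD$, multiply by $\lambda_i$ and sum over $i$. We get $\bar S\le2\sum_i\lambda_iQ_i(\sigma)+\bar S/4$, and hence $\kappa\bar S/4\le\err(\sigma)$. This proves (a).

(b) Telescoping twice writes the expression inside the absolute value as
\[
\sum_{i<l}f\big(\sigma\,|\,E'_1,\dots,E'_{i-1},u_i,E_{i+1},\dots,E_{l-1},u_l,E_{l+1},\dots,E_n\big).
\]
In one term, replace $u_i$ and $u_l$ by pieces with parameters $\alpha$ and $\alpha'$. Integrate over $x_i$ first using \eqref{eq:var}, and bound the other piece by $C\alpha'\bar E_l$. This gives the bound $C\Lambda\lambda_i\bar Q_i\,\alpha'/\alpha$. Integrating over $x_l$ first gives $C\Lambda\lambda_l\bar Q_l\,\alpha/\alpha'$. The smaller of the two is at most their geometric mean, $C\Lambda\sqrt{\lambda_i\bar Q_i\lambda_l\bar Q_l}$. The total over all pieces and pairs is at most $CL^2n\Lambda\bar S\le\kappa\bar S/4\le\err(\sigma)$.
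\end{proof}

\subsection{Stability under Smoothing}
This subsection is the only part of the upper bound that uses the randomness of $\bD$. For an array $y=(y_I)$ indexed by the dyadic intervals with $|I|\ge1/T$, let $H(y)$ be the signed measure with density $\sum_Iy_I|I|^{-1/2}h_I$. The functions $|I|^{-1/2}h_I$ are orthonormal.

For $s\ge0$ and an array $\xi$ of signs, let $V(s,\xi)$ be the part of $sH(\xi)$ on the levels $a$ with $s2^{a/2}\le\frac1{16n}$. Summing geometric series shows that the density of $V=V(s,\xi)$ is at most $\frac1{4n}$ in absolute value, and that
\begin{equation}\label{eq:V}
\|sH(\xi)-V\|\le Cns^2,\qquad |V(I)|\le\sum_as2^{a/2}\min\{|I|,2^{-a}\}\le7s\sqrt{|I|}
\end{equation}
for every interval $I$. In particular, $D_i+V$ is a distribution, and it is $49s^2$-close to $D_i$.

\begin{lemma}\label{lem:denoise}
Let $\varphi$ be a fixed convex function on distributions with $|\varphi(E)-\varphi(E')|\le\|E-E'\|$. Let $V=V(s,\xi)$, where $\xi$ is uniform and independent of $D_i$. Averaging over both $D_i$ and $\xi$,
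\[
\E\big[\varphi(D_i+V)-\varphi(D_i)\big]\lesssim4L^2\sum_{a:\,2^a\le T}\min\{s^2/\epsilon_a,\ s2^{-a/2}\}.
\]
\end{lemma}
\begin{proof}
Let $\tilde V=\E[V\mid D_i+V]$, so that $D_i+V-\tilde V=\E[D_i\mid D_i+V]$. Only finitely many Haar coefficients are averaged here. By the Lipschitz bound and Jensen's inequality,
\[
\E\varphi(D_i+V)\le\E\varphi(D_i+V-\tilde V)+\E\|\tilde V\|\le\E\varphi(D_i)+\E\|\tilde V\| .
\]
Consider an interval $I$ on a level $a$ that appears in $V$, and put $c=s2^{a/2}$. The coefficient of $h_I$ in $\tilde V$ is always at most $c$ in absolute value. If $\epsilon_a>0$, let $d=c/\epsilon_a$ and $y=\theta_{i,I}+d\xi_I$. By independence and Bayes' rule, the coefficient equals
\[
c\cdot\frac{\pi(y-d)-\pi(y+d)}{\pi(y-d)+\pi(y+d)} .
\]
W.h.p.\ $|\theta_{i,I}|\le1-1/L$ for all of these at most $2T$ intervals. We claim that the fraction is then at most $4L^2d$ in absolute value. This is trivial if $d>\frac1{4L}$. Otherwise $|y\pm d|\le1-\frac1{2L}$. The function $\log\pi$ is $4L^2$-Lipschitz on this range, so the fraction is at most $\tanh(4L^2d)$.

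Thus level $a$ contributes at most $2^{-a}\min\{c,4L^2c^2/\epsilon_a\}$ to $\|\tilde V\|$. Summing over levels proves the lemma.
\end{proof}

We now treat all items together. Let $\cW$ consist of $0$ and the powers of two $w$ with $1/T\le w^2\le20/N_0$. Note that $|\cW|\le L$.

\begin{definition}
Fix $\bD$ and $t\in[T]$. A \emph{$t$-admissible triple} consists of a vector $w\in\cW^n$, independent standard Gaussian arrays $Z_1,\dots,Z_n$, and a random policy $\sigma\in\cC$ that may depend on $Z$, such that $w_i^2\,\E Q_i(\sigma)\le320/t$ for all $i$.
\end{definition}

Informally, $w_i$ is the noise level of item $i$, and it is no larger than what $t$ plays of $\sigma$ would leave. Both $w$ and the choice of $\sigma$ may depend on $\bD$ in any way.

\begin{lemma}\label{lem:overfit}
There is a quantity $K_t=K_t(\bD)\ge0$ such that every $t$-admissible triple satisfies
\[
\E\big[-\ell_\sigma\big(w_1H(Z_1),\dots,w_nH(Z_n)\big)\big]\le\tfrac12\E\,r(\sigma)+K_t .
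\]
Its average over the perturbation is $O\big(L^9\Lambda n(\Gamma(T)+n)/t\big)$.
\end{lemma}

We prove this in three steps. Fix $\bD$ and a triple, and let $\Xi$ be the left side minus $\frac12\E\,r(\sigma)$.

\paragraph{Making the probing constraints hold surely.} Let $\bar Z$ be $Z$ with each entry clipped to $[-L,L]$. Given $(Z,\sigma)$, draw independent signs $\xi'$ with means $\bar Z/L$. Then draw $\xi$ from $\xi'$ with correlation $1/L$ in each coordinate. Both $\xi'$ and $\xi$ are uniform, and $\E[\xi\mid Z,\sigma]=\bar Z/L^2$. Let $\mu_\xi$ be the conditional law of $\sigma$ given $\xi$, viewed as a mixture of policies. With $s_i=2L^2w_i$, we obtain
\begin{equation}\label{eq:signs}
2\Xi\lesssim\E_\xi\big[-\ell_{\mu_\xi}\big(s_1H(\xi_1),\dots,s_nH(\xi_n)\big)-r(\mu_\xi)\big].
\end{equation}

Let $p_i=\min\{1,320/(tw_i^2)\}\ge e^{-L}$. The function $h(\xi')=\E[Q_i(\sigma)\mid\xi']$ lies in $[0,1]$ and has mean at most $p_i$. Moreover $Q_i(\mu_\xi)=\E[h(\xi')\mid\xi]$. By Theorem~\ref{thm:hyper},
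\[
\|Q_i(\mu_\xi)\|_L\le\|h\|_{1+1/L}\le p_i^{L/(L+1)}\le e\,p_i .
\]
By Markov's inequality, w.h.p.\ $Q_i(\mu_\xi)\le e^2p_i$ for all $i$. When this fails, we replace $\mu_\xi$ by the unconditional law of $\sigma$. Inequality \eqref{eq:signs} remains valid.

Let $Q_i^0$ denote the probing probability when all items are uniform on $[0,1)$. The density bound on $\bD$ gives $Q_i^0\le\frac43Q_i$. So with $\omega=L^5/t$, for every $\xi$ we have $s_i^2Q_i(\mu_\xi)\le\omega$ and
\[
\mu_\xi\in\cM(s):=\{\mu:\ s_i^2Q_i^0(\mu)\le\omega\text{ for all }i\}.
\]
For a given $s$, the set $\cM(s)$ does not depend on the perturbation.

\paragraph{Removing the linearization.} Let $\bV=(V(s_i,\xi_i))_{i\in[n]}$. By \eqref{eq:lip} and \eqref{eq:V}, replacing the direction in \eqref{eq:signs} by $\bV$ costs at most $C\Lambda n^2\omega$. Lemma~\ref{lem:stable} applies with $\lambda_i=49s_i^2$, because $\kappa\sum_i\lambda_i\le C\kappa nL^4/N_0\le1$. It gives
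\[
-\ell_{\mu_\xi}(\bV)-r(\mu_\xi)\le\OPT(\bD)-f(\mu_\xi|\bD+\bV)+49\kappa n\omega .
\]
For $0\le j\le n$, define
\[
\Phi_j=\max_{s}\ \E_\xi\sup_{\mu\in\cM(s)}\big[1-f(\mu|\bD+\bV)\big].
\]
The maximum is over $s\in(2L^2\cW)^n$ with $s_i=0$ for all $i>j$, and an empty supremum is $0$. Since $\Phi_0=1-\OPT(\bD)$, we have shown that
\[
\Xi\le K_t:=\tfrac12(\Phi_n-\Phi_0)+C\kappa n\omega .
\]

\paragraph{Adding one item at a time.} Fix $j$ and condition on $\bD_{-j}$. For $s_j\in2L^2\cW$ and a distribution $E$, let
\[
\varphi_{s_j}(E)=\max_{s_1,\dots,s_{j-1}}\ \E_{\xi_1,\dots,\xi_{j-1}}\ \sup_{\mu\in\cM(s_1,\dots,s_j,0,\dots,0)}\big[1-f\big(\mu\,|\,(\bD+\bV)_{<j},E,\bD_{>j}\big)\big].
\]
This function is convex, and it does not depend on $D_j$. The other marginals have densities at most $1+\frac1{2n}$, so under them $\mu$ probes $j$ with probability at most $2Q_j^0(\mu)$. By \eqref{eq:lip}, $\varphi_{s_j}$ has Lipschitz constant $2\Lambda\min\{1,\omega/s_j^2\}$.

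Dropping the constraint on item $j$ shows that $\varphi_{s_j}(D_j)\le\Phi_{j-1}$. Moving the maximum over $s_1,\dots,s_{j-1}$ inside $\E_{\xi_j}$ shows that $\Phi_j\le\max_{s_j}\E_{\xi_j}\varphi_{s_j}(D_j+V(s_j,\xi_j))$. Hence
\[
\Phi_j-\Phi_{j-1}\le\sum_{s_j}\Big(\E_{\xi_j}\varphi_{s_j}\big(D_j+V(s_j,\xi_j)\big)-\varphi_{s_j}(D_j)\Big),
\]
since each summand is nonnegative by convexity. Now average over $D_j$. By Lemma~\ref{lem:denoise}, each summand has mean
\[
\lesssim8\Lambda L^2\sum_{a:\,2^a\le T}\min\big\{\omega/\epsilon_a,\sqrt{\omega2^{-a}}\big\}\le8\Lambda L^8\,\Gamma(T)/t .
\]
There are at most $L$ summands for each $j$. Adding over $j$ completes the proof of Lemma~\ref{lem:overfit}.

\section{Bounding Regret using the Stability Lemmas}
\subsection{The Learning Algorithm}
Algorithm~\ref{alg} keeps a list $\cL$ of policies. The count $N_i$ is the number of probes of item $i$ during the periods that added a policy to $\cL$. Each phase first replays $\cL$ to collect fresh samples, and then alternates between two kinds of play. A \emph{perturbed play} optimizes against a randomly reweighted estimate, and serves to reduce the linear part of the error. A \emph{rebate play} favors items with small counts, and serves to reduce the second-order part.

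Let $N^\circ$ be the counts at the start of a phase, and put $\lambda_i=L^2/N_i^\circ$ and $k_i=\lceil1/\lambda_i\rceil$. We take $k_iL^3$ fresh samples of item $i$, with empirical distribution $\hat D_i$. We sort them and cut them into $k_i$ consecutive blocks of equal size. Let $\nu_{i,v}$ be the uniform distribution on block $v$. For a vector $z=(z_{i,v})$, define
\[
\zeta_i(z)=\frac1{\sqrt{k_i}}\sum_{v=1}^{k_i}z_{i,v}\,(\nu_{i,v}-\hat D_i),\qquad \bE_z=\hat\bD+\zeta(\bar z),
\]
where $\bar z$ is $z$ clipped to the box $|z_{i,v}|\le\sqrt{L/N_i^\circ}$. This radius is at most $1/(2\sqrt{k_i})$, so $\bE_z$ is a product of probability distributions. Let $\mathcal G_N$ be the law of $z$ when its entries are independent centered Gaussians, with variance $1/N_i$ for item $i$.

\begin{algorithm}[ht]
\caption{Smoothed Semi-Bandit Algorithm (halted after $T$ periods)}\label{alg}
\begin{algorithmic}[1]
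\State for each item $i$, play $N_0$ times a policy that always probes $i$, and add these plays to $\cL$.
\For{phases $\tau=1,2,4,\dots$}
\State set $N^\circ\gets N$, and replay $\cL$ cyclically until each item $i$ has $k_iL^3$ new samples.
\State build $\hat D_i$ and its blocks from the first $k_iL^3$ of these samples.
\For{$t=1,\dots,\tau$}
\State draw $z\sim\mathcal G_N$, play $\sigma^t=\ALG(\bE_z,0)$, add it to $\cL$ and update $N$.
\State play $\rho^t=\ALG(\hat\bD,(4A/N_i)_i)$, add it to $\cL$ and update $N$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

For the analysis we let the algorithm finish all phases with $\tau\le T$. This covers the first $T$ periods, and the counts stay in $[N_0,5T]$. In particular $\sum_iA/N_i\le1$. The decision to probe an item never depends on its current value. So the samples kept in Step~4 are independent draws from the $D_i$, given the history before the phase.

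Call $z$ \emph{typical} if $|\sum_{v\in R}z_{i,v}|<\sqrt{L|R|/N_i^\circ}$ for each item $i$ and each nonempty run $R$ of consecutive blocks. A typical $z$ is in the interior of the box. It stays typical if we negate it or set the entries of some items to zero. The following routine estimates are proved in Appendix~\ref{app:sampling}.

\begin{lemma}\label{lem:sampling}
The following hold in each phase.
\begin{enumerate}
\item[(a)] W.h.p.\ Step~3 makes at most $12L$ passes over $\cL$.
\item[(b)] W.h.p.\ the $i$th marginal of $\bE_z$ is $\lambda_i$-close to $D_i$, for all $i$ and all typical $z$.
\item[(c)] Let $N^\circ\le N\le N'\le N+1$ be real vectors. W.h.p.\ $z\sim\mathcal G_N$ is typical and $\frac{d\mathcal G_{N'}}{d\mathcal G_N}(z)\ge\frac12$.
\end{enumerate}
\end{lemma}

\subsection{Progress in One Phase}
Fix $\bD$ and an optimal policy $\sigma^*$. Put $\Delta_\sigma(\bu)=\ell_{\sigma^*}(\bu)-\ell_\sigma(\bu)$. Let $b_N(\sigma|\bE)=\sum_iA\,Q_i(\sigma|\bE)/N_i$, and $b_N(\sigma)=b_N(\sigma|\bD)$. We measure the two kinds of error by
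\[
J(\bu)=\sup_{\sigma\in\cC}\big[|\Delta_\sigma(\bu)|-r(\sigma)\big],\qquad B(N)=\sup_{\sigma\in\cC}\big[b_N(\sigma)-r(\sigma)\big].
\]
Both are nonnegative, $J$ is convex, and $B$ is nonincreasing. The \emph{error of a phase} is
\[
\delta=B(N^\circ)+J\big((\hat\bD-\bD)/\eta\big).
\]
It is always $O(n)$. Finally, let $M=nAL+\sum_{t\le T}K_t$.

\begin{lemma}\label{lem:phase}
Condition on the history through Step~4 of phase $\tau$, and suppose that the event in Lemma~\ref{lem:sampling}(b) holds. Let $\delta'$ be the error of the next phase. Then
\[
\E\sum_{t=1}^\tau\big(r(\sigma^t)+r(\rho^t)\big)\le C(\tau\delta+M),\qquad \E\,\delta'\le\delta/4+CM/\tau .
\]
\end{lemma}

The proof takes up the remainder of this subsection. Lemma~\ref{lem:stable} applies with our $\lambda_i$, and
\begin{equation}\label{eq:err}
\err(\sigma)=\eta\,b_{N^\circ}(\sigma)\le\eta\big(r(\sigma)+B(N^\circ)\big).
\end{equation}
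Let $G_\sigma(z)=f(\sigma^*|\bE_z)-f(\sigma|\bE_z)$ be the apparent advantage of $\sigma$ over $\sigma^*$. Expand both terms around $\bD$ by Lemma~\ref{lem:stable}(b), and bound $\Delta_\sigma(\hat\bD-\bD)$ using $J$. For all $\sigma$ and all typical $z$, this gives
\begin{equation}\label{eq:linear}
\big|G_\sigma(z)+r(\sigma)-\Delta_\sigma(\zeta(z))\big|\le2\eta\,(r(\sigma)+\delta).
\end{equation}
Let $N^+$ denote the counts at the end of the phase.

\paragraph{Rebate plays.} At counts $N$, the policy $\rho^t$ maximizes $G_\sigma(0)+4b_N(\sigma|\hat\bD)$. By Lemma~\ref{lem:stable}(a) and $\sum_iA/N_i\le1$, each of $b_N(\sigma)$ and $b_N(\sigma|\hat\bD)$ is at most twice the other plus $\err(\sigma)$. With \eqref{eq:err} and \eqref{eq:linear}, every $\sigma$ therefore satisfies
\[
2\big(b_N(\sigma)-r(\sigma)\big)-4\eta\delta\ \le\ G_\sigma(0)+4b_N(\sigma|\hat\bD)\ \le\ 8b_N(\sigma)-\tfrac12r(\sigma)+6\eta\delta .
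\]
It follows that $2B(N)+\frac12r(\rho^t)\le8b_N(\rho^t)+10\eta\delta$. Playing $\rho^t$ increases $N_i$ with probability $Q_i(\rho^t)$. So the expected sum of the terms $b_N(\rho^t)$ is at most $nA\sum_{m\le5T}1/m\le nAL$. Hence
\begin{equation}\label{eq:rebate}
\tau\,\E B(N^+)+\tfrac14\,\E\sum_tr(\rho^t)\le4M+5\eta\tau\delta .
\end{equation}

\paragraph{A potential function.} Let $G(z)=\max_\sigma G_\sigma(z)\in[0,1]$, and for real $N\ge N^\circ$ let $\Psi(N)=\E_{z\sim\mathcal G_N}G(z)$. Since $G$ is Lipschitz,
\[
\frac{\partial\Psi}{\partial N_i}=-\frac{c_i(N)}{2N_i},\qquad\text{where}\quad c_i(N)=\E_{z\sim\mathcal G_N}\sum_vz_{i,v}\,\partial_{i,v}G(z).
\]
Let $z^{(i,v)}$ be $z$ with the entry $z_{i,v}$ negated. By symmetry, $c_i(N)$ is the mean of
\[
\tfrac12\sum_vz_{i,v}\big(\partial_{i,v}G(z)-\partial_{i,v}G(z^{(i,v)})\big).
\]
In each coordinate, $G$ is convex on a symmetric interval and constant on either side of it. So the displayed function is nonnegative and bounded, and it does not depend on $N$. Thus $\Psi$ is nonincreasing. Moreover, Lemma~\ref{lem:sampling}(c) gives $\frac12c_i(N)\lesssim c_i(N')$ whenever $N\le N'\le N+1$.

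Let $N$ be the counts just before $\sigma^t$ is played, and write $\Psi_t=\Psi(N)$ and $\Psi_{\tau+1}=\Psi(N^+)$. Let $\E_t$ denote expectation given the history at this point, and put $q_i=\E_tQ_i(\sigma^t)$. Integrating $\nabla\Psi$ along the increase in counts caused by $\sigma^t$, we get
\begin{equation}\label{eq:drop}
\sum_i\frac{q_i\,c_i(N)}{8N_i}\lesssim\Psi_t-\E_t\Psi_{t+1}.
\end{equation}

\paragraph{Perturbed plays.} Write $\sigma=\sigma^t$, $\zeta=\zeta(z)$ and $r_t=\E_tr(\sigma^t)$. Let $S=\{i:q_i/N_i>16/t\}$. Split $\zeta=\zeta_S+\zeta_{S^c}$ according to whether an item is in $S$. Since $G_\sigma(z)=G(z)$, inequality \eqref{eq:linear} gives
\begin{equation}\label{eq:split}
\Psi_t+r_t\lesssim\E_t\Delta_\sigma(\zeta_S)+\E_t\Delta_\sigma(\zeta_{S^c})+2\eta(r_t+\delta).
\end{equation}

The potential pays for the items in $S$. Let $z$ be typical, and let $z'$ be $z$ with the items in $S$ set to zero. Apply Lemma~\ref{lem:stable}(b) from $\bE_z$ to $\bE_{z'}$, for both $\sigma$ and $\sigma^*$. Then apply \eqref{eq:linear} at $z$ and at $z'$. We obtain
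\[
\Big|\Delta_\sigma(\zeta_S)-\sum_{i\in S}\sum_vz_{i,v}\,\partial_{i,v}G_\sigma(z)\Big|\le6\eta\,(r(\sigma)+\delta).
\]
We have $G\ge G_\sigma$ with equality at $z$, so $\nabla G_\sigma(z)=\nabla G(z)$ almost surely. By \eqref{eq:drop} and the definition of $S$,
\begin{equation}\label{eq:inS}
\E_t\Delta_\sigma(\zeta_S)\lesssim\sum_{i\in S}c_i(N)+6\eta(r_t+\delta)\lesssim\tfrac t2\big(\Psi_t-\E_t\Psi_{t+1}\big)+6\eta(r_t+\delta).
\end{equation}

Lemma~\ref{lem:overfit} handles the other items. The term $\ell_{\sigma^*}(\zeta_{S^c})$ has mean zero, so it suffices to bound $-\E_t\ell_\sigma(\zeta_{S^c})$. For $i\notin S$, let $a_i=\lceil\log_2(1/\lambda_i)\rceil$ and replace $\zeta_i$ by $P_{a_i}\zeta_i$. For typical $z$, Lemma~\ref{lem:pieces} and \eqref{eq:lip} show that this costs at most $C\Lambda\sum_i\lambda_iQ_i(\sigma)\le\err(\sigma)$.

Now $P_{a_i}\zeta_i=H(Y_i)$ for a centered Gaussian array $Y_i$ supported on the levels below $a_i$. By closeness, $\hat D_i(I)\le5|I|$ for each $I$ of level $a_i$. So any $g$ that is constant on these intervals satisfies
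\[
\E_t\Big(\int g\,d\zeta_i\Big)^2=\frac1{N_ik_i}\sum_v\Big(\int g\,d(\nu_{i,v}-\hat D_i)\Big)^2\le\frac1{N_i}\int g^2\,d\hat D_i\le\frac5{N_i}\int_0^1g^2 .
\]
Hence $\mathrm{Cov}(Y_i)\preceq(5/N_i)\,\mathrm{Id}$. Choose $w_i\in\cW$ with $5/N_i\le w_i^2\le20/N_i$, and put $w_i=0$ for $i\in S$. By Lemma~\ref{lem:convex}(a), adding independent centered noise turns $Y_i$ into $w_iZ_i$ with $Z_i$ standard. This does not change the expectation of $\ell_\sigma$. The resulting triple is $t$-admissible, since $w_i^2q_i\le320/t$. Therefore
\begin{equation}\label{eq:outS}
\E_t\Delta_\sigma(\zeta_{S^c})\lesssim\tfrac12r_t+K_t+\eta(r_t+\delta).
\end{equation}

Substituting \eqref{eq:inS} and \eqref{eq:outS} into \eqref{eq:split} gives
\[
\Psi_t+\tfrac14r_t\lesssim\tfrac t2\big(\Psi_t-\E_t\Psi_{t+1}\big)+K_t+9\eta\delta .
\]
We sum over $t$, using $\sum_{t\le\tau}t(\Psi_t-\Psi_{t+1})=\sum_{t\le\tau}\Psi_t-\tau\Psi_{\tau+1}$ and $\Psi_t\ge\Psi_{\tau+1}$. The result is
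\begin{equation}\label{eq:perturbed}
\tau\,\E\Psi(N^+)+\tfrac14\,\E\sum_tr(\sigma^t)\le2M+9\eta\tau\delta .
\end{equation}
Together with \eqref{eq:rebate}, this proves the first claim of Lemma~\ref{lem:phase}.

\paragraph{The next estimate.} It remains to show that the true error of the next estimate is dominated by the artificial noise. Condition on the history to the end of the phase. The next estimate $\hat\bD'$ uses $m_i\ge LN_i^+$ fresh samples of item $i$. W.h.p.\ $\hat D_i'$ is $\lambda_i$-close to $D_i$, since $N^+\ge N^\circ$. Let $\bu=\hat\bD'-\bD$.

Partition $[0,1)$ into intervals $I_{i,v}$, each containing one of the current blocks of item $i$. We have $\hat D_i(I_{i,v})=1/k_i\le\lambda_i$, so closeness gives $|I_{i,v}|\le6\lambda_i$. It follows that w.h.p.\ $\hat D_i'(I_{i,v})\le11\lambda_i\le22/k_i$.

Define $\tilde u_i=\sum_vu_i(I_{i,v})\,\nu_{i,v}$. The measure $u_i-\tilde u_i$ has mass zero on each $I_{i,v}$, so w.h.p.\ its norm is at most $C\lambda_i$. By \eqref{eq:lip}, we then have $|\Delta_\sigma(\bu-\tilde\bu)|/\eta\le\err(\sigma)+\err(\sigma^*)$ for all $\sigma$. With \eqref{eq:err}, this gives
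\[
\E J(\bu/\eta)\lesssim\tfrac12\,\E J(2\tilde\bu/\eta)+2\eta\delta .
\]

The measure $\tilde u_i$ is the centered average of $m_i$ independent terms $\nu_{i,v}-\hat D_i$, where $v$ indexes the interval containing a sample. Apply Lemma~\ref{lem:convex}(b) to $2\tilde\bu/\eta$. Given the samples, the resulting Gaussian sum has the form $\zeta(z')$. The entries of $z'$ are independent, and w.h.p.\ their variances are
\[
\frac{8\pi}{\eta^2}\cdot\frac{k_i\hat D_i'(I_{i,v})}{m_i}\le\frac1{4N_i^+}.
\]
By Lemma~\ref{lem:convex}(a), $\E J(2\tilde\bu/\eta)\lesssim\E J(\zeta(z)/2)$ for $z\sim\mathcal G_{N^+}$. For typical $z$, applying \eqref{eq:linear} to $z$ and $-z$ gives
\[
J(\zeta(z)/2)\le\tfrac12\big(G(z)+G(-z)\big)+\eta\delta .
\]
Altogether, $\E J(\bu/\eta)\lesssim\Psi(N^+)+3\eta\delta$. Combining this with \eqref{eq:rebate} and \eqref{eq:perturbed} gives $\E\,\delta'\le17\eta\delta+CM/\tau$. As $17\eta<1/4$, Lemma~\ref{lem:phase} follows.

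\subsection{Completing the Proof of Theorem~\ref{thm:main}}
Fix $\bD$, and let $\delta_\tau$ be the error of phase $\tau$. Lemmas~\ref{lem:sampling}(b) and~\ref{lem:phase} give
\[
2\tau\,\E\delta_{2\tau}\le\tfrac12\,\tau\,\E\delta_\tau+CM .
\]
Since $\delta_1=O(n)=O(M)$, induction shows that $\tau\,\E\delta_\tau=O(M)$ in every phase. By Lemma~\ref{lem:phase}, the expected sum of $r$ over the final list $\cL$ is then $O(nN_0+LM)$.

There are at most $L$ phases, and w.h.p.\ each of them replays a prefix of this list at most $12L$ times. Otherwise the regret is at most $T$. So the regret for $\bD$ is $O(L^2nN_0+L^3M)$.

Finally, we average over the perturbation. Lemma~\ref{lem:overfit} gives $\E M=O\big(L^{10}\Lambda n(\Gamma(T)+n)\big)$. The smoothed regret is therefore $O\big(L^{13}(\Lambda n\Gamma(T)+\Lambda n^3)\big)$, as claimed.

\section{A Matching Lower Bound}
We prove Theorem~\ref{thm:lower} by placing the hard instance of \cite{HKS} at level $a$.

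\paragraph{The problem.} Let $k=\lfloor\Lambda/2\rfloor$. Each item takes values in $\{1,\dots,2k+1\}$, and we call the last value \emph{blank}. A policy guesses one value from each pair $\{2j-1,2j\}$ for each item, and then probes all items. Its cost is $0$ if exactly one item is not blank and that item shows a guessed value. Otherwise its cost is $1$. This problem is $\Lambda$-regular.

\paragraph{The distributions.} Let $\gamma=\max\{\epsilon_a,\frac14\sqrt{2^a/T}\}\le\frac14$, and choose independent uniform signs $s_{i,j}$. The quantile function of item $i$ maps the $j$th interval of level $a$ to the $j$th pair, for $j\le k$. It switches from $2j-1$ to $2j$ at the midpoint of this interval plus $s_{i,j}\gamma2^{-a}$. The rest of $[0,1)$ maps to blank.

Fix any outcome of the perturbation. The density \eqref{eq:smooth} lies in $[\frac34,\frac54]$. The masses of the two halves of an interval of level $a$ differ by at most $\epsilon_a2^{-a}$. Therefore
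\[
s_{i,j}\big(D_i(2j-1)-D_i(2j)\big)\ge\big(\tfrac32\gamma-\epsilon_a\big)2^{-a}\ge\tfrac12\gamma2^{-a}.
\]
All items other than $i$ are blank with probability at least $1-\frac54nk2^{-a}\ge\frac38$. So each wrong guess adds at least $\frac3{16}\gamma2^{-a}$ to $r(\sigma)$.

\paragraph{The signs are learned slowly.} Flipping $s_{i,j}$ moves mass at most $\frac52\gamma2^{-a}$ between two values, each of which has mass at least $\frac3{16}2^{-a}$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence, it is at most $67\gamma^22^{-a}$ per period.

Let $T_0=\lfloor2^a/(134\gamma^2)\rfloor+1\le T$. Before any of the first $T_0$ periods, Pinsker's inequality shows that the histories under the two values of $s_{i,j}$ are within total variation distance $\frac12$. So each guess is wrong with probability at least $\frac14$. The expected regret is at least
\[
T_0\cdot nk\cdot\tfrac14\cdot\tfrac3{16}\gamma2^{-a}=\Omega(\Lambda n/\gamma).
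\]
This holds for every outcome of the perturbation. Hence some fixed choice of signs has smoothed regret $\Omega(\Lambda n/\gamma)$, which proves Theorem~\ref{thm:lower}.

\begin{thebibliography}{99}
\bibitem{ALST} J.~Abernethy, C.~Lee, A.~Sinha and A.~Tewari. Online linear optimization via smoothing. \emph{COLT}, 2014.
\bibitem{AGNZ} A.~Agarwal, R.~Ghuge, V.~Nagarajan and Z.~Zhuo. Semi-bandit learning for monotone stochastic optimization. arXiv:2312.15427. Preliminary version in \emph{FOCS}, 2024.
\bibitem{AKKCS} A.~Atsidakou, B.~Kveton, S.~Katariya, C.~Caramanis and S.~Sanghavi. Finite-time logarithmic Bayes regret upper bounds. \emph{NeurIPS}, 2023.
\bibitem{BV} R.~Beier and B.~V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM J. Computing}, 2006.
\bibitem{Efron} B.~Efron. Tweedie's formula and selection bias. \emph{JASA}, 2011.
\bibitem{GN} E.~Gin\'e and R.~Nickl. Rates of contraction for posterior distributions in $L^r$-metrics, $1\le r\le\infty$. \emph{Annals of Statistics}, 2011.
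\bibitem{GHTZ} C.~Guo, Z.~Huang, Z.~G.~Tang and X.~Zhang. Generalizing complex hypotheses on product distributions: auctions, prophet inequalities, and Pandora's problem. \emph{COLT}, 2021.
\bibitem{GHZ} C.~Guo, Z.~Huang and X.~Zhang. Settling the sample complexity of single-parameter revenue maximization. \emph{STOC}, 2019.
\bibitem{HRS} N.~Haghtalab, T.~Roughgarden and A.~Shetty. Smoothed analysis with adaptive adversaries. \emph{FOCS}, 2021.
\bibitem{HKS} T.~Harada, Y.~Kawase and H.~Sumita. Beyond monotonicity: stochastic online optimization under semi-bandit feedback. arXiv:2611.02739, 2026.
\bibitem{HG} T.~Hu and R.~Ghuge. Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320, 2026.
\bibitem{KSVWLG} B.~Kveton, C.~Szepesv\'ari, S.~Vaswani, Z.~Wen, T.~Lattimore and M.~Ghavamzadeh. Garbage in, reward out: bootstrapping exploration in multi-armed bandits. \emph{ICML}, 2019.
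\bibitem{Lai} T.~L.~Lai. Adaptive treatment allocation and the multi-armed bandit problem. \emph{Annals of Statistics}, 1987.
\bibitem{LM} B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Annals of Statistics}, 2000.
\bibitem{LCWLR} J.~Liu, Z.~Chen, K.~Wang, H.~Luo and L.~Ratliff. Improved regret and contextual linear extension for Pandora's box and prophet inequality. 2025.
\bibitem{Myerson} R.~Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 1981.
\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{SX} D.~Simchi-Levi and Y.~Xu. Bypassing the monster: a faster and simpler optimal algorithm for contextual bandits under realizability. \emph{Mathematics of Operations Research}, 2022.
\bibitem{ST} D.~Spielman and S.-H.~Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{JACM}, 2004.
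\bibitem{WKJ} A.~Wagenmaker, J.~Katz-Samuels and K.~Jamieson. Experimental design for regret minimization in linear bandits. \emph{AISTATS}, 2021.
\bibitem{Wang} K.~Wang. Optimal no-regret learning for repeated prophet inequality. arXiv:2609.23265, 2026.
\bibitem{Weitzman} M.~Weitzman. Optimal search for the best alternative. \emph{Econometrica}, 1979.
\bibitem{ZN} Z.~Zhuo and V.~Nagarajan. Near-optimal regret for semi-bandit learning of monotone stochastic problems. arXiv:2610.24446, 2026.
\end{thebibliography}

\appendix
\section{Proof of the Sampling Lemma}\label{app:sampling}
We prove the three parts of Lemma~\ref{lem:sampling}.

\paragraph{Part (a).} Let $\bar N_i=\sum_{\sigma\in\cL}Q_i(\sigma)$, which is at least $N_0\ge L$. As the list grows, $\exp(N_i-(e-1)\bar N_i)$ is a supermartingale. So w.h.p.\ $N_i\le2\bar N_i+L\le3\bar N_i$, and Step~3 needs at most $k_iL^3\le2LN_i\le6L\bar N_i$ samples of item $i$. The number collected in $12L$ passes is a sum of independent indicators with mean $12L\bar N_i$. A Chernoff bound finishes the proof.

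\paragraph{Part (b).} Let $m=k_iL^3\ge N_i^\circ$. Apply Bernstein's inequality to the intervals with endpoints in $\{0,\frac1m,\dots,1\}$, and sandwich any other interval between two of these. W.h.p.\ every interval $I$ satisfies
\[
|\hat D_i(I)-D_i(I)|\le C\big(\sqrt{L|I|/N_i^\circ}+L/N_i^\circ\big).
\]
An interval $I$ contains a run of at most $k_i\hat D_i(I)$ whole blocks, and parts of at most two more. So for typical $z$,
\[
|\zeta_i(z)(I)|\le2\sqrt{L\hat D_i(I)/N_i^\circ}+2\sqrt{L/(k_iN_i^\circ)} .
\]
The sum of these two bounds is at most $C\big(\sqrt{L|I|/N_i^\circ}+L^{3/2}/N_i^\circ\big)\le\sqrt{\lambda_i|I|}+\lambda_i$.

\paragraph{Part (c).} The sum over a run $R$ is Gaussian with variance at most $|R|/N_i^\circ$. A union bound shows that $z$ is typical w.h.p. A $\chi^2$ variable with $k$ degrees of freedom exceeds $k+2\sqrt{kL}+2L$ with probability at most $e^{-L}$~\cite{LM}. Since $k_i\le2N_i/L^2$, w.h.p.\ we have $N_i\|z_i\|_2^2\le k_i+\frac12\sqrt{N_i}$ for all $i$. With $d_i=N_i'-N_i\in[0,1]$, the logarithm of the density ratio is then
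\[
\frac12\sum_i\Big(k_i\log\Big(1+\frac{d_i}{N_i}\Big)-d_i\|z_i\|_2^2\Big)\ge-\frac12\sum_i\Big(\frac1{2\sqrt{N_i}}+\frac{k_i}{N_i^2}\Big)\ge-\frac n{2\sqrt{N_0}}\ge-\frac12 .
\]

\section{Applications}\label{app:apps}
Values lie in $[0,1]$ throughout. In each case $\cC$ contains an optimal policy for every product distribution, as well as a policy that probes all items.

\paragraph{Prophet inequality and posted pricing.} Items arrive in a fixed order, and $\cC$ consists of the policies with one threshold (or price) per item. As a function of $x_i$, the reward is constant up to the threshold. Above it, the reward is $x_i$ for prophet inequality and the price for posted pricing. So its variation is at most $2$. The probing indicators are monotone in $x_i$. Rebates only shift the continuation values, so backward induction returns an optimal policy of the same form.

\paragraph{Pandora's box.} A policy in $\cC$ fixes an order of the boxes and a threshold for each. It stops before a box if the best value so far reaches that box's threshold. As $x_i$ increases, the set of opened boxes can only shrink. Hence the probing indicators and the total inspection cost are monotone. The prize is the maximum of $x_i$ and a nonincreasing function of $x_i$, so it has variation at most $2$. After dividing the objective by its range, which is $1$ plus the sum of inspection costs, the problem is $2$-regular. Given rebates, we first open every box whose net cost is nonpositive, and then follow Weitzman's rule~\cite{Weitzman}.

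\paragraph{Single-item auctions.} An auction in $\cC$ gives each bidder a nondecreasing score function. It sells to the highest nonnegative score, with a fixed order for ties, and charges the critical value. Myerson's auction~\cite{Myerson} has this form. As $x_i$ increases, the revenue is nondecreasing until bidder $i$ wins, and is constant afterwards. So its variation is at most $2$. Every bidder is probed, and rebates have no effect.

\end{document}
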